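# A Short Proof that Mining Positive Antecedents of Binary Decision Diagram Rules is NP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maruyama, Shoudai and Miyano stated that finding the antecedent of a binary decision diagram rule with given I/O ratios is NP-complete when the antecedent is a positive disjunctive or conjunctive normal form, even with a fixed number $k\ge1$ of literals per clause. We prove this by one short reduction from CLIQUE, which serves for both normal forms, for every $k$, and for clauses of unrestricted length. We also treat fixed rational thresholds in $(0,1)$ and, for positive disjunctive normal forms, the symmetric difference ratio.

## 1 Introduction

A basic task in data mining is to find an if-then rule that applies to many objects and is usually correct when it applies. For association rules, these two demands are expressed by support and confidence [1]. Maruyama, Shoudai and Miyano [9] studied *binary decision diagram rules* (BDDRs), in which both sides of the rule are decision diagrams and the two demands are expressed by *I/O ratios*. In their problem **ABDD**, the consequent and two thresholds are given, and one looks for an antecedent meeting the thresholds.

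Their main result is that **ABDD** is NP-complete for antecedents in positive disjunctive normal form, even with $k$ literals per clause [9, Theorem 1]. They state the same for conjunctive normal form [9, Theorem 2]. They indicate that the first result follows from set cover, but print neither proof, and we know of no published proof of the full statements. For a single conjunction, related hardness results were proved by Angiulli, Ianni and Palopoli [2], who bound the length of the rule from below, and by Bessiere, Belaid and Lazaar [3], who prescribe an item of the consequent.

A direct reduction from set cover charges for each chosen set by a private object that violates the consequent. This fails once a clause may have two literals, because the conjunction of two sets contains neither private object. One then needs further gadgets and an analysis of the possible clauses, and the conjunctive case still remains.

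Our proof avoids this by two observations. First, if the consequent holds for just one object, which has every attribute, then the two thresholds together prescribe the exact number of accepted objects. Second, if every attribute describes a subgraph of a graph, then so does every positive formula. A suitable count of a subgraph tells whether it is a clique, so the clauses of a solution never have to be examined.

The counting device is known from knapsack problems with precedence constraints, for which see Johnson and Niemi [7]. Borradaile, Heeringa and Wilfong [4, Theorem 16] use a large block for each vertex and a single item for each edge. Gourvès, Monnot and Tlilane [6, Theorem 1] recognize a clique from an exact total weight. Attributes that delete one vertex of a graph occur in [2]. Yang et al. [11, Appendix E] prescribe a total weight by playing a support threshold against a decreasing quality measure. Our contribution is to combine these ideas into one proof for all the positive normal forms. That proof uses only the NP-completeness of CLIQUE.

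Finally, we prove the two supplementary claims of [9], on fixed thresholds and on the symmetric difference ratio. We prove the latter for every fixed $k$, and show that with unrestricted clauses that problem is solvable in polynomial time.

## 2 Preliminaries

*Data* consist of a finite set $X$ of objects, a finite set $Y$ of attributes and a table $f:X\times Y\to\{0,1\}$. We say that $x$ *has* $y$ if $f(x,y)=1$. As in [9], rows and columns of the table may repeat.

A *binary decision diagram* (BDD) is a rooted acyclic digraph in which each non-terminal node tests an attribute and has one outgoing edge for each outcome. One terminal node is the goal. We write $S(B)$ for the set of objects that the tests of $B$ lead from the root to the goal, and say that $B$ *accepts* this set. A BDDR is a pair $(B_a,B_c)$ of BDDs, the *antecedent* and the *consequent*.

Put $S=S(B_a)$ and $P=S(B_c)$. The rule *holds for the I/O ratios* $\varepsilon_a,\varepsilon_c\in[0,1]$ if $S\ne\emptyset$ and

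$$\frac{|S|}{|X|}\ge\varepsilon_a,\qquad \frac{|S\cap P|}{|S|}\ge\varepsilon_c. \tag{1}$$

It *holds for the symmetric difference ratio* $\varepsilon\ge0$ if $S\neq\emptyset$ and

$$|S-P|+|P-S|\le\varepsilon|S|. \tag{2}$$

A *positive formula* is built from attributes by $\wedge$ and $\vee$. A positive DNF is a disjunction of conjunctions of attributes, and a positive CNF is a conjunction of disjunctions of attributes. In both cases the inner expressions are called *clauses*. Clauses and formulas are non-empty. A normal form has *width $k$* if each clause has exactly $k$ distinct attributes. All proofs below remain valid with "at most $k$".

Every positive formula has an equivalent BDD, and (1) and (2) depend only on the accepted set. We therefore identify an antecedent with its formula.

We use two NP-complete problems [8], whose input is a graph $G$ and an integer $t$. CLIQUE asks whether $G$ has a complete subgraph on $t$ vertices, called a $t$-clique. VERTEX COVER asks whether some set of at most $t$ vertices meets every edge.

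## 3 Finding a positive antecedent

An instance of **ABDD** consists of data, a BDD $B_c$ and rational thresholds $\varepsilon_a,\varepsilon_c$. The question is whether some antecedent of the permitted form satisfies (1). The theorems are numbered as in [9].

**Theorem 1** *For positive DNF antecedents, **ABDD** is NP-complete, both for unrestricted width and for each fixed width $k\ge1$.*

**Theorem 2** *The same holds for positive CNF antecedents.*

*Proof of Theorems 1 and 2.* In a DNF, keep one true clause for each accepted object. In a CNF, keep one false clause for each rejected object, or any one clause if none is rejected. The accepted set is unchanged and at most $|X|$ clauses remain. Hence the problems are in NP.

Let $(G,t)$ be an instance of CLIQUE with $n$ vertices. We may assume $2\le t<n$. For unrestricted width, take $k=1$ in the construction. Represent each subgraph $H$ of $G$, not necessarily induced, by the disjoint union

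$$[H]=\{*\}\ \cup\ \bigl(V(H)\times\{1,\dots,n^2\}\bigr)\ \cup\ E(H),$$

and put $s=1+n^2t+\binom t2$. Since $|E(H)|$ and $\binom t2$ are less than $n^2$, the set $[H]$ has size $s$ exactly when $H$ has $t$ vertices and $\binom t2$ edges. That is,

$$|[H]|=s\iff H\text{ is a $t$-clique}. \tag{3}$$

Let $X=[G]$. For each of the following subgraphs $H$, create $k$ identical attributes accepting exactly $[H]$:

- each single edge, with its two endpoints;
- each graph $G-v$, obtained by deleting one vertex;
- the graph with no vertices.

Let $B_c$ test an attribute of the last kind, so that $P=\{*\}$. Set $\varepsilon_a=s/|X|$ and $\varepsilon_c=1/s$. Both lie in $[0,1]$, since $s\le n^3<|X|$. The construction takes polynomial time.

We have $[H]\cup[H']=[H\cup H']$ and $[H]\cap[H']=[H\cap H']$. Thus every positive formula accepts a set of the form $[H]$. As $*\in[H]$, condition (1) reads

$$|[H]|\ge s\quad\text{and}\quad \frac1{|[H]|}\ge\frac1s .$$

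By (3), the rule holds if and only if $H$ is a $t$-clique.

It remains to express a given $t$-clique $K$ in the permitted form. It is the union of its edges, and it is the intersection of the graphs $G-v$ with $v\notin V(K)$. So $[K]$ is accepted both by a disjunction of attributes and by a conjunction of attributes. Replacing each attribute by the clause formed from its $k$ copies gives a DNF and a CNF of width $k$. $\square$

It is remarked in [9] that the conjunctive case stays hard when either threshold is a constant. Padding the same instance fixes both thresholds at once, for either normal form.

**Proposition 1** *Theorems 1 and 2 remain true when $\varepsilon_a$ and $\varepsilon_c$ are any fixed rationals $\alpha,\gamma\in(0,1)$.*

*Proof.* Let $m>s$ be the number of objects in the instance above, and let $N$ be $m$ times the product of the denominators of $\alpha$ and $\gamma$. Then $\alpha N$ and $\alpha\gamma N$ are integers, and

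$$\alpha(1-\gamma)N\ge m,\qquad (1-\alpha)N\ge m.$$

In the definition of $[H]$, replace $\{*\}$ by a set $C$ of $\alpha N-s+1$ objects. Now $|[H]|=\alpha N$ if and only if $H$ is a $t$-clique. By the first inequality we can choose $P\subseteq C$ of size $\alpha\gamma N$. Let $B_c$ test a new attribute accepting exactly $P$. By the second inequality, $|[G]|=\alpha N-s+m\le N$. Add objects with no attributes until $|X|=N$.

Every positive formula accepts either $P$ or some $[H]$. In both cases the accepted set $S$ contains $P$, so (1) says that $|S|=\alpha N$. As $P$ is too small, this means that $S=[K]$ for a $t$-clique $K$. Each such set is expressed in width $k$ as before. $\square$

We turn to the problem **ABDD**-SD, in which one rational $\varepsilon\ge0$ is given and (2) replaces (1). Here we use a covering reduction, with one object to charge for each possible clause.

**Theorem 3** *For positive DNF antecedents of any fixed width $k\ge1$, **ABDD**-SD is NP-complete.*

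*Proof.* Membership in NP is as before. Let $G=(V,E)$ and $t\ge1$ be an instance of VERTEX COVER with $p=|E|\ge1$. Put $I=\{1,\dots,k\}$.

The attributes are the elements of $V\times I$ and one further attribute $z$. The objects are the edges of $G$ and the $k$-element subsets $T$ of $V\times I$. For fixed $k$ there are polynomially many. An edge $e$ has exactly the attributes in $e\times I$, and an object $T$ has exactly those in $T\cup\{z\}$. Let $B_c$ accept the objects without $z$, so that $P=E$, and set $\varepsilon=t/(p+t)$.

Write $a=|S-P|$ and $b=|P-S|$. Then $|S|=p+a-b$, and (2) becomes

$$p(a+b)+2tb\le pt. \tag{4}$$

If $U$ is a vertex cover with $|U|\le t$, then the formula $\bigvee_{v\in U}\bigwedge_{i\in I}(v,i)$ has $a=|U|$ and $b=0$, so (4) holds.

Conversely, suppose that a DNF of width $k$ satisfies (4). Choose one vertex occurring in each accepted object $T$, and one endpoint of each rejected edge. This selects at most $a+b\le t$ vertices. If an edge $e$ is accepted, a clause accepting it is contained in some $k$-element set $T\subseteq e\times I$. The object $T$ is then accepted too, and the vertex chosen for it is an endpoint of $e$. So the chosen vertices cover every edge. $\square$

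The wording of Theorem 3 in [9] can also be read as including unrestricted width. Unless P = NP, that reading is false. The argument below follows the familiar use of network methods for fitting monotone classifiers; see, for example, [5].

**Proposition 2** *For positive DNF antecedents of unrestricted width, **ABDD**-SD is solvable in polynomial time.*

*Proof.* Let $X'$ be the set of objects with at least one attribute. On $X'$, draw an arc $x\to x'$ whenever $x'$ has all the attributes of $x$. Call a subset of $X'$ *closed* if no arc leaves it. Every positive DNF accepts a closed set. Conversely, a non-empty closed set $S$ is accepted by the DNF that has, for each $x\in S$, the conjunction of the attributes of $x$ as a clause.

Give weight $\varepsilon+1$ to the objects in $P$ and weight $\varepsilon-1$ to the others. Then (2) says that the weight of $S$ is at least $|P|$. By Picard's theorem [10], a closed set of maximum weight in a digraph with rational vertex weights can be found in polynomial time.

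To exclude the empty set, run this algorithm once for each $x\in X'$, forcing $x$ into the solution by adding to its weight a number larger than the sum of all absolute weights. Answer yes if and only if one of the resulting sets has original weight at least $|P|$. $\square$
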